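# The Exact Small-Signal Limit of Smooth Pitch Control for Wind Turbines with Actuator Fault

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines how well a wind turbine can regulate its rotor speed for a given pitch activity. The model is the rigid rotor with three faulty actuators used by Ameli and Anubi, near an interior operating point with nonnegative aerodynamic damping. Let γ and Γ be the $\mathcal L_2$ gains from the wind to the speed error and to the pitch rate. No smooth finite-dimensional controller brings the normalized product γΓ down to a threshold $k^*$, even if it measures the wind and knows the faults. For sufficiently small wind fluctuations, every larger value is achieved by a linear hierarchical controller, under all time-varying faults with effectiveness bounded away from zero. The threshold is the unique zero of an explicit function defined by integrals. It comes from an analytic solution of a two-disk $H^\infty$ problem, whose optimizer is unique and irrational. Without damping, $0.59<k^*<5/7$, and quadrature gives $k^*\approx0.695$, while the controller of Ameli and Anubi cannot go below 1.*

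## 1 Introduction

Above the rated wind speed, a wind turbine (WT) holds its rotor speed by pitching the blades, and this motion wears the actuators. A guarantee on speed regulation should therefore come with the pitch activity that it costs. In [1] a PI high-level layer is combined with an adaptive low-level layer, and a gain condition is derived for any prescribed $\mathcal L_2$ gain γ from the wind to the speed error. However, that analysis treats the actuators as instantaneous, and the increased pitch activity is only observed in simulation. In [2] a splitter redistributes the command among the blades. However, the smallest bound on the $\mathcal L_2$ gain is left as future work. In [3] fault-tolerant pitch loops are compared experimentally, and a trade-off between performance and chattering is reported for the designs tested. In [4] an optimal control problem for a one-state WT with wind preview and a pitch rate limit is solved analytically. However, it concerns a given gust rather than worst-case gains.

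Bounding two gains separately is a two-disk problem. In [5,6] such problems are solved numerically. In [7,8] duality and optimality conditions are developed for problems with competing frequency-domain constraints. However, these conditions do not give the optimum explicitly. In [9] a decentralized matching problem is shown to have an irrational optimizer. The construction below borrows the duality viewpoint of [7,8], the prescription of different boundary data on different bands [10,11], and the logarithmic linearization used in Khrapkov's matrix factorization [12]. The explicit solution, in which the active bands are also unknown, appears to be new.

This paper contributes (i) an explicit solution of the two-disk problem for speed error and pitch rate, for every nonnegative damping, (ii) a proof that it gives the exact small-signal limit of smooth controllers for the nonlinear WT, and that time-varying faults with effectiveness bounded away from zero do not move this limit, and (iii) lower bounds for the controller of [1] and, without damping, for arbitrary controllers. Section 2 fixes the notation and Section 3 states the problem. Section 4 treats the two layers. Section 5 evaluates the threshold, and Sections 6 and 7 give the conclusion and future work.

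## 2 Notation and Preliminary

The spaces $H^\infty$ and $H^1$ are the Hardy spaces of $\operatorname{Re}s>0$. The open upper half-plane is $\mathbb H$, where $\sqrt z$ and $\log z$ are the principal branches. The $\mathcal L_2[0,t]$ norm is $\|\cdot\|_t$, and $d\mu=dx/\sqrt{|x|}$. The following facts are standard [11,13].

**Lemma 1.** *Let $g$ be real with $\int|g|/(1+|x|)\,dx<\infty$, and let $\mathcal Cg(z)=\int g(x)\,dx/(x-z)$ on $\mathbb H$.*

1. *Where $g$ is analytic, $\mathcal Cg$ continues analytically to the real axis, with imaginary part $\pi g$. If $g$ jumps by $j$ at $c$ between two analytic pieces, then $\mathcal Cg=-j\log(z-c)+O(1)$.*
2. *If $|g|+|xg'|=O(|x|^{-\alpha})$ at $0$ or at $\infty$, with $0<\alpha<1$, then $\mathcal Cg=O(|z|^{-\alpha})$ there, uniformly in $\mathbb H$.*
3. *If $h\in H^1$, then $\int h(i\omega)\,d\omega=0$. If $h\in H^\infty$ and $s^{\pm1}h$ is bounded on the imaginary axis, then $s^{\pm1}h\in H^\infty$.*

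## 3 Problem Formulation

### 3.1 Drive-train Dynamics

As in [1], the rotor obeys
$$\dot\omega_r=f(\nu,\omega_r,\boldsymbol\theta)=g_1(\nu,\omega_r)-g_2(\nu,\omega_r)\|\boldsymbol\theta\|^2,\tag{1}$$
where ν is the wind speed, $\boldsymbol\theta\in[0,\bar\theta]^3$ contains the pitch angles, and $g_1,g_2$ are smooth. Tildes denote deviations from an equilibrium $(\nu_0,\omega_{r0},\theta_0\mathbf 1)$.

**Assumption 1.** At the equilibrium, $0<\theta_0<\bar\theta$, $\ a\triangleq-\partial f/\partial\omega_r\ge0$, $\ f_\nu\triangleq\partial f/\partial\nu>0$, and $f_\theta\triangleq6g_2\theta_0>0$.

Thus, up to a quadratic remainder,
$$\dot{\tilde\omega}_r=-a\tilde\omega_r+f_\nu\tilde\nu-f_\theta\cdot\tfrac13\textstyle\sum_j\tilde\theta_j.\tag{2}$$

### 3.2 Pitch Systems and Fault Model

The actuators are
$$\ddot\theta_j=-2\rho_j\zeta_0\omega_{n0}\dot\theta_j+\delta_j\omega_{n0}^2(\theta_{rj}-\theta_j),\qquad j=1,2,3,\tag{3}$$
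with inputs $\theta_{rj}$ and fault parameters $\delta_j,\rho_j\in(0,1]$.

**Definition 1.** A controller *achieves* $(\gamma,\Gamma)$ if there is $\bar\nu>0$ such that, starting at the equilibrium, every continuous wind with $|\tilde\nu|\le\bar\nu$ gives a global solution satisfying
$$\|\tilde\omega_r\|_t\le\gamma\|\tilde\nu\|_t,\qquad \tfrac13\textstyle\sum_j\|\dot\theta_j\|_t^2\le\Gamma^2\|\tilde\nu\|_t^2\qquad\text{for all }t.$$
A controller is *smooth* if it is a finite-dimensional time-invariant system, $C^1$ near the closed-loop equilibrium from which it starts. It may measure $\nu,\omega_r,\boldsymbol\theta,\dot{\boldsymbol\theta}$ and command the blades individually.

The equilibrium need not be asymptotically stable, so adaptive laws such as that of [1] are included. Define
$$k=\frac{f_\theta\gamma\Gamma}{f_\nu^2},\qquad r=\frac{a\gamma}{f_\nu}.\tag{4}$$
For $r\ge1$ the linearized rotor meets the speed bound without pitching, so $0\le r<1$ throughout.

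## 4 Control Development

### 4.1 High-Level Layer

In (2), let $T$ be the transfer function from $f_\nu\tilde\nu$ to $f_\theta\frac13\sum\tilde\theta_j$. The two gain bounds require
$$\|E\|_\infty\le\gamma/f_\nu,\qquad\|sT\|_\infty\le f_\theta\Gamma/f_\nu,\qquad E\triangleq\frac{1-T}{s+a}.\tag{5}$$
Measuring frequency in units of $\sqrt{f_\theta\Gamma/\gamma}$ turns (5) into the problem of finding $T\in H^\infty$ with
$$|1-T(i\omega)|\le p\triangleq\sqrt{kx+r^2},\qquad|T(i\omega)|\le q\triangleq\sqrt{k/x},\qquad x=\omega^2,\tag{6}$$
almost everywhere.

The two disks must meet, so $p+q\ge1$ is necessary. The number $\min_x(p+q)$ increases from $r$ to ∞ with $k$. Let $k_0$ be the value at which it equals 1, and take $k\ge k_0$. Define
$$b=k(x^2-1)-(1-r^2)x,\qquad R(x,w)=xw^2+bw+k,\qquad D=b^2-4kx.$$
Then $D>0$ for $x\le0$. For $x>0$,
$$R=x\,[\,p^2w+q^2(1-w)-w(1-w)\,],\qquad D=x^2\,[(p+q)^2-1]\,[(p-q)^2-1].\tag{7}$$
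Any point common to the circles $|w|=q$ and $|1-w|=p$ is a root of $R(x,\cdot)$. The substitution $w\mapsto1-w$ interchanges $p$ and $q$.

Since $p-q$ increases from $-\infty$ to ∞, it equals $-1$ at one point $x_1$ and $+1$ at one point $x_2$. Let $k>k_0$. By Cauchy–Schwarz, $R>0$ for $x>0$ and $0\le w\le1$. The roots of $R(x,\cdot)$ exceed 1 for $0<x<x_1$, are nonreal for $x_1<x<x_2$, and are negative for $x>x_2$. For $k=k_0$ the only change is a double zero $x_*\in(x_1,x_2)$ of $D$, at which the double root in $w$ lies in $(0,1)$.

Put
$$A=\int_0^\infty\frac{dw}{R}\ \ (x>x_1),\qquad B=\int_{-\infty}^1\frac{dw}{R}\ \ (0<x<x_2),\qquad C=\frac{2\pi}{\sqrt{|D|}}.$$
On $(x_1,x_2)$ one has $C=\int_{\mathbb R}dw/R$, so for $k>k_0$,
$$A<C,\qquad B<C,\qquad A+B>C.\tag{8}$$
These functions are elementary:
$$A=\frac1{xq}\,\phi\Big(\frac{p^2-q^2-1}{2q}\Big),\qquad B=\frac1{xp}\,\phi\Big(\frac{q^2-p^2-1}{2p}\Big),$$
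where
$$\phi(u)=\int_0^\infty\frac{dw}{w^2+2uw+1}=\frac{\arccos u}{\sqrt{1-u^2}},$$
continued analytically to $u\ge1$.

For $c\in[x_1,x_2]$, let $m_c$ equal $C$ on $(-\infty,0)$, $-B$ on $(0,c)$, and $A$ on $(c,\infty)$. It is $O(\log(1/|x|))$ at $0$ and $O(x^{-2}\log|x|)$ at ∞. Define
$$M_j(c)=\int x^jm_c\,d\mu,\qquad\Psi(k,c)=\int(x-c)\,m_c\,d\mu,\qquad\Phi(k)=\min_{x_1\le c\le x_2}\Psi(k,c).\tag{9}$$

**Theorem 1.** *For each $r\in[0,1)$, the function Φ has exactly one zero $k^*(r)$ in $(k_0,\infty)$. Problem (6) is solvable if and only if $k\ge k^*(r)$. At $k=k^*(r)$ the solution is unique, irrational, and given by (12). With $c$ the minimizer in (9), it satisfies*
$$|1-T|=p,\ \ |T|<q\quad(0<\omega^2<c),\qquad\qquad|T|=q,\ \ |1-T|<p\quad(\omega^2>c).\tag{10}$$

Two lemmas prepare the proof. The first locates a zero of Φ, and the second builds the solution from it.

**Lemma 2.** *The function Φ has a zero in $(k_0,\infty)$. At every zero, the minimizer $c$ lies in $(x_1,x_2)$ and $M_0(c)=M_1(c)=0$.*

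*Proof.* **Step 1: two identities.** For $k\ge k_0$ and $z\in\mathbb H$, let
$$J_+(z)=\int_1^\infty\frac{dw}{R(z,w)},\qquad J_-(z)=\int_{-\infty}^0\frac{dw}{R(z,w)}.$$
Since $\operatorname{Im}(R/z)=k\operatorname{Im}z\,(w-(1-w)/|z|^2)$, both are analytic, with $\operatorname{Im}(zJ_+)<0<\operatorname{Im}(zJ_-)$. Each is a logarithm divided by $\sqrt D$. They are $O(|z|^{-2}\log|z|)$ at ∞, with at most logarithmic singularities at $0$ and $-r^2/k$ and inverse square-root singularities at $x_1,x_2$.

For $x<0$, $R(x,\cdot)$ has one negative root and one positive root, and the latter exceeds 1 exactly when $x<-r^2/k$. Hence $\operatorname{Im}J_-=-C/2$ on $x<0$. Likewise $\operatorname{Im}J_+=C/2$ on $x<-r^2/k$, and it vanishes on the rest of the negative axis.

For $x>0$, the real parts $I_\pm$ of $J_\pm$ are the principal-value integrals. Applying Cauchy's theorem to $J_+/\sqrt z$ and $\sqrt zJ_-$ and taking real parts yields
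$$\int_0^\infty I_+\,d\mu=-\frac12\int_{-\infty}^{-r^2/k}C\,d\mu<0,\qquad\int_0^\infty xI_-\,d\mu=-\frac12\int_{-\infty}^0|x|C\,d\mu<0.\tag{11}$$
The principal value of $\int_{\mathbb R}dw/R$ vanishes when $D>0$. Therefore:

- $I_+=-B<0$ on $(0,x_1)$, and $0<I_+<A$ on $(x_1,\infty)$.
- $0<I_-<B$ on $(0,x_2)$, and $I_-=-A<0$ on $(x_2,\infty)$.

**Step 2: the minimizer is interior.** These relations and (11) give
$$M_0(x_1)\ge\int_{-\infty}^0C\,d\mu+\int_0^\infty I_+\,d\mu>0,\qquad M_1(x_2)\le-\int_{-\infty}^0|x|C\,d\mu-\int_0^\infty xI_-\,d\mu<0.$$
Also $\Psi=M_1-cM_0$ and $\partial_c\Psi=-M_0$. Hence $x_1$ is never a minimizer. If $\Phi(k)=0$ and $x_2$ were a minimizer, then $M_0(x_2)\ge0$ and $M_1(x_2)=x_2M_0(x_2)\ge0$, a contradiction. An interior minimizer with $\Psi=0$ has $M_0=M_1=0$.

**Step 3: $\Phi>0$ near $k_0$.** At $k=k_0$,
$$D=k^2(x-x_*)^2(x-x_1)(x-x_2).$$
Thus $\Psi(k_0,c)=+\infty$ unless $c=x_*$. Using $A=C-I_-$ and $B=C-I_+$ on $(x_1,x_2)$,
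$$\Psi(k_0,x_*)=\Big(\int_{x_1}^{x_2}-\int_{-\infty}^0\Big)|x-x_*|\,C\,d\mu-\int_0^\infty(x_*-x)_+I_+\,d\mu-\int_0^\infty(1-x_*/x)_+\,xI_-\,d\mu.$$
The first term is zero. Indeed, $x\mapsto x_2(x-x_1)/(x-x_2)$ exchanges the two intervals and preserves the measure $|x(x-x_1)(x-x_2)|^{-1/2}dx$.

The weight $(x_*-x)_+$ is nonincreasing, and $I_+$ changes from negative to positive at $x_1$. So the second integral is at most $(x_*-x_1)\int I_+\,d\mu<0$. In the same way, the third is at most $(1-x_*/x_2)\int xI_-\,d\mu<0$.

Hence $\Psi(k_0,x_*)>0$. Fatou's lemma on $x>0$ and dominated convergence on $x<0$ give $\liminf_{k\downarrow k_0}\Phi(k)>0$.

**Step 4: $\Phi<0$ for large $k$.** Take $c=1$, which lies in $(x_1,x_2)$ because $D(1)<0$. For $u>0$,
$$\phi(u)=2\int_0^1\frac{dw}{w^2+2uw+1}\le\frac{\log(1+2u)}u.$$
For $x>0$ with $|x-1|\ge k^{-1/2}$, this gives, uniformly in $x$,
$$(x-1)m_1(x)\le\frac{(1+o(1))\log k+O(1+|\log x|)}{k(1+x)}.$$
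For $|x-1|<k^{-1/2}$ one has $m_1=O(k^{-1/2})$. Since $\int_0^\infty d\mu/(1+x)=\pi$, the positive axis contributes at most $(\pi+o(1))k^{-1}\log k$ to $\Psi(k,1)$.

The integrand is negative for $x<0$. On $|x+1|\le\frac12$ one has $\sqrt D\le k|x^2-1|+3\sqrt k$ for large $k$. So the negative axis contributes at most
$$-\frac{2\pi}k\int_{|x+1|\le1/2}\frac{d\mu}{|x+1|+3k^{-1/2}}=-(2\pi+o(1))\frac{\log k}k.$$
Thus $\Phi(k)<0$. Finally, Φ is continuous on $(k_0,\infty)$ by dominated convergence, so it has a zero. ∎

Now let $k>k_0$ and $c\in(x_1,x_2)$ satisfy $M_0(c)=M_1(c)=0$, and write $m=m_c$. For $z\in\mathbb H$ define
$$Y=\frac{\sqrt z}{2\pi i}\int\frac{m(x)\,d\mu(x)}{x-z},\qquad y=\sqrt{D(z)},\qquad\Lambda=yY,\qquad T=\frac{y\coth(\Lambda/2)-b(z)}{2z}.\tag{12}$$
The function $T$ does not depend on the sign of $y$. It is regarded as a function of $s$ through $z=-s^2$.

**Lemma 3.** *This $T$ extends to the unique solution of (6), and it satisfies (10). Moreover, $sT$ and $(1-T)/(\sqrt k\,s+r)$ are continuous on the closed right half-plane, including ∞.*

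*Proof.* By Lemma 1, $Y$ continues analytically across $\mathbb R\setminus\{0,c\}$, with
$$\operatorname{Re}Y=m/2\quad(x>0),\qquad\operatorname{Im}Y=\pi/\sqrt D\quad(x<0).\tag{13}$$
Introduce $G=2\sinh(\Lambda/2)/y$, which is even in $y$ and hence analytic. Put
$$F=z(z-c)G^2=\frac{z-c}{R(z,T)}.$$
The second equality follows from $4zR(z,T)=(2zT+b)^2-D$.

**Step 1: behavior at $c$, ∞ and $0$.** Near $c$, choose $y(c)=-2\pi i/C(c)$. Lemma 1 gives
$$\Lambda=\beta\log(z-c)+O(1),\qquad\beta=\frac{A(c)+B(c)}{C(c)},$$
and $1<\beta<2$ by (8).

Near ∞, take $y$ positive on the real axis and set
$$\Lambda_\infty=\log\frac{b+y}{2\sqrt{kz}}-\frac{i\pi}2=\frac32\log z+\frac12\log k-\frac{i\pi}2+O(1/z).$$
For large positive $x$, its real part is $yA/2$. For large negative $x$, its imaginary part is π. By (13), $(\Lambda-\Lambda_\infty)/(i\sqrt z)$ is real on both half-axes, so it extends by reflection to a punctured neighborhood of ∞.

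The vanishing moments give
$$z^2\int\frac{m\,d\mu}{x-z}=\int\frac{x^2m\,d\mu}{x-z},$$
which tends to zero by Lemma 1 with $\alpha=1/4$. Hence $\Lambda=o(|z|^{1/2})$, the reflected function vanishes at ∞, and $\Lambda=\Lambda_\infty+O(|z|^{-1/2})$.

Near $0$, take $y(0)=k$. Let $n=1$ if $r>0$ and $n=3/2$ if $r=0$. Set
$$\Lambda_0=\log\frac{2z\sqrt{kz+r^2}}{y-b-2z}+i\pi(1-n).$$
The logarithm is $n\log z$ plus a real-analytic function, and it equals $-yB/2$ for small $x>0$. So $(\Lambda-\Lambda_0)/(i\sqrt z)$ again extends by reflection. It is $O(|z|^{-3/4})$ by Lemma 1, so its singularity is removable and $\Lambda=\Lambda_0+O(|z|^{1/2})$.

Insert these expansions in (12), using $s=-i\sqrt z$ and $y^2-b^2=-4kz$. Then $T$ has a finite limit at $c$, and
$$sT\to\sqrt k\quad(s\to\infty),\qquad\frac{1-T}{\sqrt k\,s+r}\to1\quad(s\to0).\tag{14}$$
Also,
$$F=O(|z-c|^{1-\beta})\ \text{at }c,\qquad F=O(|z|^{-1/2})\ \text{at }\infty,\qquad F=O(|z|^{1-n})\ \text{at }0.\tag{15}$$

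**Step 2: $T$ has no poles.** It suffices to show that $G\ne0$ on $\overline{\mathbb H}\setminus\{0,c\}$. A zero of $G$ requires $Y=0$ or $\Lambda\in2\pi i\mathbb Z\setminus\{0\}$.

The vanishing moments give
$$z(z-c)\int\frac{m\,d\mu}{x-z}=\int\frac{x(x-c)\,m\,d\mu}{x-z}.$$
Since $x(x-c)m>0$, the right side has positive imaginary part in $\mathbb H$. Together with (13), this excludes $Y=0$.

Next consider the analytic function $W=\Lambda^2=DY^2$ and the ray $L=(-\infty,-\pi^2)$. The value $W$ lies in $L$ exactly when Λ is imaginary with $|\Lambda|>\pi$. This does not happen on the boundary:

- For $x<0$, $|\operatorname{Im}\Lambda|=\pi$.
- For $x>0$ with $D>0$, $\operatorname{Re}\Lambda\neq0$.
- Where $D=0$, $\Lambda=0$.
- Where $D<0$, $|\operatorname{Im}\Lambda|=\pi|m|/C<\pi$ by (8).

It also does not happen near $0$, $c$ or ∞, where $|\operatorname{Re}\Lambda|\to\infty$. Hence $W(\mathbb H)\cap L$ is bounded and relatively closed in $L$. It is relatively open by the open mapping theorem, so it is empty. Thus $G\ne0$.

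For $x<0$, Λ is real plus $i\pi$, so $T$ and $F$ are real there. By reflection they are analytic on $\mathbb C\setminus[0,\infty)$, that is, for $\operatorname{Re}s>0$. With (14), this proves $T\in H^\infty$ and the continuity assertions.

**Step 3: $T$ satisfies (10).** Fix $x>c$ and let
$$\tau(\eta)=\frac{y\coth(y\eta/2)-b}{2x},$$
understood as a limit if $y=0$. Then $T=\tau(Y)$. The meromorphic function τ is real for real η and omits the roots of $R(x,\cdot)$. It is the solution of $\tau'=-R(x,\tau)$ with a pole at $0$. By the definition of $A$, it decreases from $+\infty$ to $0$ on $(0,A]$.

The function $q^2/\tau(A-\eta)$ solves the same equation and also has a pole at $0$. Uniqueness, applied to the reciprocals, gives
$$\tau(\eta)\,\tau(A-\eta)=q^2.$$
Therefore $|\tau|=q$ on the line $\operatorname{Re}\eta=A/2$, which contains $Y(x)$ by (13).

At the real point of this line $\tau=q$, and $|1-q|<p$ because $x>x_1$ and $p+q>1$. The image of the line cannot meet the circle $|1-w|=p$, since a meeting point would be a root of $R$. Hence $|1-\tau|<p$ on the whole line.

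For $0<x<c$, apply the same argument to $1-\tau(-\eta)$, with $p,q$ interchanged and $B$ in place of $A$. This proves (10), and with it (6).

**Step 4: uniqueness.** Write $S=1-T$. By (7) and (10), on the imaginary axis,
$$FT=\frac{x-c}{x(p^2-|S|^2)}>0\quad(x>c),\qquad -FS=\frac{c-x}{x(q^2-|T|^2)}>0\quad(x<c).$$
Let $T'$ be any solution of (6), and put $S'=1-T'$ and $\Delta=T-T'$. By Lemma 1, $s\Delta\in H^\infty$, and also $\Delta/s\in H^\infty$ if $r=0$.

By (15), $F\Delta$ is bounded near $s=0$, is $O(|s|^{-2})$ at ∞, and has singularities of order at most $\beta-1<1$ at $s=\pm i\sqrt c$. Thus $F\Delta\in H^1$, and its integral over the axis is zero. On the other hand,
$$\operatorname{Re}(F\Delta)=\begin{cases}FT\,\big(1-\operatorname{Re}(T'/T)\big),&x>c,\\ -FS\,\big(1-\operatorname{Re}(S'/S)\big),&x<c.\end{cases}$$
This is nonnegative, because $|T'|\le|T|$ in the first case and $|S'|\le|S|$ in the second. So it vanishes almost everywhere, which forces $T'=T$. ∎

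*Proof of Theorem 1.* Suppose $T$ solves (6) at $k$, and let $k'>k$. Then $T(\sqrt{k'/k}\,s)$ solves (6) at $k'$, with the second inequality strict.

Let $k^*$ be any zero of Φ. By Lemmas 2 and 3, (6) is solvable at $k^*$, and hence at every larger value. A solution at a smaller value would give a solution at $k^*$ with $|T|<q$ almost everywhere, contradicting uniqueness and (10). So $k^*$ is the solvability threshold, and Φ has only one zero.

Finally, $\omega^2|T(i\omega)|^2$ is constant on an interval but not on the whole axis. Hence $T$ is not rational. ∎

### 4.2 Low-Level Layer

The threshold is now transferred to the nonlinear WT. Consider the hierarchical law
$$\theta_d=\theta_0+\frac{K(s)}{f_\theta}\tilde\omega_r,\qquad e_j=\theta_j-\theta_d,\qquad\sigma_j=\dot\theta_j+\ell e_j,\qquad\theta_{rj}=\theta_j-k_\theta\sigma_j,\tag{16}$$
where $K$ is proper and rational, and $\ell,k_\theta>0$. Its low level is that of [1], with a free slope ℓ and no adaptation. It measures neither the wind nor the faults.

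**Theorem 2.** *Let Assumption 1 hold, let $\gamma,\Gamma>0$, and let $k$ and $r<1$ be given by (4).*

1. *If $k\le k^*(r)$, no smooth controller achieves $(\gamma,\Gamma)$ for any constant fault values, including healthy actuators.*
2. *If $k>k^*(r)$ and $\underline\delta>0$, one controller (16) achieves $(\gamma,\Gamma)$, with a single $\bar\nu$, for all measurable faults $\delta_j(t)\in[\underline\delta,1]$ and $\rho_j(t)\in(0,1]$.*

*Proof.* For part 1, multiply any continuous wind on $[0,t]$ by ϵ, divide the response by ϵ, and let $\epsilon\to0$. The linearized closed loop then satisfies both inequalities of Definition 1. The mean pitch rate is at most the root mean square of the three rates. So the linearization gives a rational $T$ with $E$ and $sT$ stable and (5) satisfied. This $T$ belongs to $H^\infty$, and Theorem 1 gives $k>k^*(r)$.

For part 2, first choose $K$. Theorem 1, applied with the smaller value of Γ for which $k=k^*(r)$, gives a $T$ satisfying (5) with the second inequality strict. Let
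$$T_0=\frac{\lambda}{s+a+\lambda},\qquad E_0=\frac1{s+a+\lambda},\qquad\lambda>f_\nu/\gamma.$$
A convex combination of $T$ with a small weight on $T_0$ makes both inequalities strict. Write this combination as
$$T=T_0+\frac{s+a}{(s+1)^2}\,U,\qquad E=E_0-\frac{U}{(s+1)^2}.$$
By Lemma 3, $U\in H^\infty$ is continuous on the closed half-plane including ∞, and it is real on the real axis. It is therefore a uniform limit of real polynomials in $(1-s)/(1+s)$. So $T$ can be taken rational and stable with (5) strict.

Set $K=T/E$, which is proper because $sT$ is bounded and $sE\to1$. It internally stabilizes $1/(s+a)$, since the closed-loop maps $1-T$, $T$, $E$ and $(s+a)T$ are stable and proper.

Next, (3) and (16) yield
$$\dot\sigma_j=-\delta_j\omega_{n0}^2k_\theta\sigma_j+(\ell-2\rho_j\zeta_0\omega_{n0})\dot\theta_j-\ell\dot\theta_d,\qquad\dot e_j=-\ell e_j+\sigma_j-\dot\theta_d,$$
with zero initial values. Take $\ell\ge2\zeta_0\omega_{n0}$, and let $\|\cdot\|$ be either the $\mathcal L_2$ norm or the supremum norm on $[0,t]$. Variation of constants and $\dot\theta_j=\sigma_j-\ell e_j$ give
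$$\|\sigma_j\|\le\frac{\ell\,(\|\dot\theta_j\|+\|\dot\theta_d\|)}{\underline\delta\,\omega_{n0}^2k_\theta},\qquad\ell\|e_j\|\le\|\sigma_j\|+\|\dot\theta_d\|,\qquad\|\dot\theta_j\|\le2\|\sigma_j\|+\|\dot\theta_d\|.$$
Given $\epsilon\in(0,1)$, choose ℓ large and then $k_\theta$ large. For all admissible faults,
$$\|e_j\|\le\epsilon\|\dot\theta_d\|,\qquad\|\dot\theta_j\|\le(1+\epsilon)\|\dot\theta_d\|.\tag{17}$$

Let $d$ be the sum of $-\frac13f_\theta\sum e_j$ and the remainder omitted from (2), and put $v=f_\nu\tilde\nu+d$. Then, exactly,
$$\tilde\omega_r=Ev,\qquad f_\theta(\theta_d-\theta_0)=Tv,\qquad f_\theta\dot\theta_d=(sT)v.$$
In a small neighborhood of the equilibrium, inside the pitch limits, the remainder is at most $\epsilon(|\tilde\nu|+|\tilde\omega_r|+\sum|\tilde\theta_j|)$. While the solution stays there, (17) gives
$$\|d\|\le M\epsilon(\|\tilde\nu\|+\|d\|)$$
in both norms, where $M$ depends only on the rotor and on $T$. For $M\epsilon\le\frac12$, it follows that $\|d\|\le2M\epsilon\|\tilde\nu\|$.

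If $\bar\nu$ is small, the supremum-norm estimate keeps the solution bounded and inside the neighborhood for all time. If ϵ is small, the $\mathcal L_2$ estimate, (17) and the strict inequalities (5) give both bounds of Definition 1. ∎

The next theorem compares this limit with the design of [1] and with controllers that need not be smooth.

**Theorem 3.** *Let Assumption 1 hold and let $r<1$.*

1. *Consider the controller of [1] with $\boldsymbol\rho_0=-\mathbf 1$, any positive gains, healthy actuators, and its parameter estimate started at the true value zero. If it achieves $(\gamma,\Gamma)$, then $k\ge(1-r)^2$.*
2. *If $a=0$, every controller that achieves $(\gamma,\Gamma)$, smooth or not, has $k\ge1/2$.*

*Proof.* For part 1, the saturation is locally inactive, and the quadratic adaptive law drops out of the linearization. The map from $\theta_d$ to $\theta_j$ is $1/N(s)$, where
$$N=1+l_1s+l_2s^2=\Big(1+\frac s{k_\theta\omega_{n0}^2}\Big)\Big(1+\frac s{2\zeta_0\omega_{n0}}\Big).$$
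The second factor is absent if $\dot\theta_d$ is retained in the filtered error of [1]. In either case $|N(i\omega)|\ge\max(1,l_1\omega)$.

With the PI law $K=\lambda(1+\psi/s)$,
$$E=\frac{sN}\chi,\qquad sT=\frac{\lambda s(s+\psi)}\chi,\qquad\chi=s(s+a)N+\lambda(s+\psi).$$
Stability of $sT$ makes χ Hurwitz. With $x=\omega^2$,
$$\chi(i\omega)=\big[l_2x^2-(1+al_1)x+\lambda\psi\big]+i\omega\big[a+\lambda-(l_1+al_2)x\big].$$
The zeros of the two brackets interlace, by the Hermite–Biehler theorem.

At the first zero of the first bracket, $|\chi|\le\omega(a+\lambda)$. So (5) gives $\lambda\gamma/f_\nu\ge1-r$.

At the zero of the second bracket the first is negative, so $|\chi|\le(1+al_1)x$. Hence
$$\frac\gamma{f_\nu}\ge\frac{l_1}{1+al_1},\qquad\frac{f_\theta\Gamma}{f_\nu}\ge\frac\lambda{1+al_1}.$$
The first inequality gives $1/(1+al_1)\ge1-r$. The second then gives $k\ge(1-r)^2$.

For part 2, let $h$ be smooth with compact support in $[0,\infty)$, and apply $\tilde\nu=\epsilon\dot h$. On bounded intervals, the rate bound gives $\tilde\theta_j=O(\epsilon)$, and Gronwall's inequality gives $\tilde\omega_r=O(\epsilon)$. So (2) holds with error $O(\epsilon^2)$.

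Multiply (2) by $\dot h$, integrate by parts, and let $\epsilon\to0$. In $\mathcal L_2(0,\infty)$ this yields
$$f_\nu\|\dot h\|\le\gamma\|\ddot h\|+f_\theta\Gamma\|h\|.$$
Optimizing over rescalings of time gives $\|\dot h\|^2\le4k\|h\|\,\|\ddot h\|$. The best constant in this inequality on the half-line is 2 [14, Theorem 259], so $k\ge1/2$. ∎

## 5 Numerical Results

Without damping, the threshold is given by a single equation.

**Corollary 1.** *The number $k^*(0)$ is the unique root $k>1/4$ of*
$$\int_1^\infty\Big(\omega-\frac1\omega\Big)\,\phi\Big(\frac{k(\omega^4-1)-\omega^2}{2\sqrt k\,\omega}\Big)\,d\omega=\frac{\pi^2}{\operatorname{agm}(1,\sqrt{1+4k})},\tag{18}$$
*where agm is the arithmetic-geometric mean. Moreover, $100/169\le k^*(0)<5/7$.*

*Proof.* For $r=0$ one has $k_0=1/4$, and (6) is invariant under $T(s)\mapsto1-T(1/s)$. By uniqueness the optimizer is invariant, so $c=1$.

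For every $k>1/4$, the substitution $x\mapsto1/x$ gives $M_0(1)=-M_1(1)$. Hence $\Psi(k,1)=0$ holds exactly when both moments vanish at $c=1$. By Lemma 3, this happens exactly at $k=k^*(0)$. The same substitution gives
$$\Psi(k,1)=2\int_1^\infty(x-1)A\,d\mu-\int_{-\infty}^0(1-x)C\,d\mu.$$
The first term is $4/\sqrt k$ times the left side of (18). In the second, put $x=-\xi^2$ and $u=\xi-1/\xi$. By Gauss's formula it becomes
$$4\pi\int_{\mathbb R}\frac{du}{\sqrt{(1+ku^2)(1+4k+ku^2)}}=\frac{4\pi^2}{\sqrt k\,\operatorname{agm}(1,\sqrt{1+4k})}.$$
This proves (18).

For the lower bound, the symmetry gives $\operatorname{Re}T(e^{i\vartheta})=1/2$. The function $V=sT/\sqrt k$ maps the right half-plane into the unit disk. Pick's lemma at the points $e^{\pm i\vartheta}$, $0<\vartheta<\pi/2$, gives
$$|V(e^{i\vartheta})+i\cot\vartheta|\le1/\sin\vartheta.$$
Hence $1/(2\sqrt k)\le1/\sin\vartheta-\cos\vartheta$. Taking $\sin\vartheta=4/5$ yields $k\ge100/169$.

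For the upper bound, take
$$K(s)=\frac{0.845s^2+1.355s+1}{s^2+1.355s+0.845},\qquad T=\frac K{s+K}.\tag{19}$$
The closed-loop denominator is $\chi=(s+1)(s^2+1.2s+1)$, and on the imaginary axis
$$|\chi|^2\,(5-7|sT|^2)=5-4.8x+1.177825x^2+0.001825x^3.$$
This is positive, since its quadratic part has negative discriminant. Also $E(s)=(sT)(1/s)$. So this rational $T$ solves (6) with $k=5/7$, and $k^*(0)<5/7$. ∎

Table 1 evaluates (18) by Boole's rule in $\log\omega$ on $[0,2]$, with step $1/4$ and an asymptotic expansion for the tail. Interpolation gives $k^*(0)\approx0.695$. These values are not certified, and no proof uses them.

**Table 1.** The two sides of (18).

| $k$ | Left side | Right side |
|---|---|---|
| 0.69 | 6.910 | 6.898 |
| 0.70 | 6.864 | 6.877 |

**Table 2.** The product $f_\theta\gamma\Gamma/f_\nu^2$ for $a=0$.

| Controller | Product |
|---|---|
| Design of [1], as in Theorem 3 | at least 1 |
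| Second-order compensator (19) | at most $5/7\approx0.714$ |
| Infimum over smooth controllers | $k^*(0)\approx0.695$ |
| Any controller | at least $1/2$ |

Table 2 shows that, without damping and at equal Γ, the small-signal speed gain of [1] can be lowered by more than 28%. The compensator (19) is within about 3% of the computed optimum. Since (6) becomes easier as $r$ grows, $k^*(r)<5/7$ for every $r$. The design of [1] is therefore also strictly suboptimal whenever $r\le0.15$.

## 6 Conclusion

This paper has found the exact small-signal trade-off between speed regulation and pitch activity for smooth controllers of a rigid WT rotor with nonnegative damping. A pair $(\gamma,\Gamma)$ with $a\gamma<f_\nu$ is achievable precisely when $f_\theta\gamma\Gamma/f_\nu^2>k^*(a\gamma/f_\nu)$. The limiting design saturates the speed bound below one frequency and the pitch-rate bound above it. Smooth adaptation, wind measurement without preview, and individual pitch cannot lower the threshold. Faults with effectiveness bounded away from zero do not raise it, provided that the low-level gains may be large.

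## 7 Future Work

The lower bounds hold for every range of wind amplitudes, but achievability has been proved only for small fluctuations. Large gusts, sensor noise, hard rate limits and structural modes remain to be treated. The exact limit for nonsmooth controllers is also not determined here. Without damping, it lies between $1/2$ and $k^*(0)$.

## References

[1] Ameli, S., and Anubi, O. M., 2021. "Hierarchical robust adaptive control for wind turbines with actuator fault." arXiv:2109.06235.

[2] Ameli, S., and Anubi, O. M., 2021. "Robust control for a class of nonlinearly coupled hierarchical systems with actuator faults." arXiv:2106.14944.

[3] Dallabona, A., Blanke, M., and Papageorgiou, D., 2026. "Nonlinear fault tolerant control of wind turbine pitch systems: A comparative study." arXiv:2611.09674.

[4] Ozdemir, A. A., Seiler, P., and Balas, G. J., 2013. "Design tradeoffs of wind turbine preview control." *IEEE Trans. Control Syst. Technol.*, 21(4).

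[5] Norman, S., and Boyd, S., 1989. "Numerical solution of a two-disk problem." *Proc. American Control Conference*, pp. 1745–1747.

[6] Apkarian, P., and Noll, D., 2006. "Nonsmooth optimization for multidisk $H_\infty$ synthesis." *Eur. J. Control*, 12(3).

[7] Zames, G., and Owen, J. G., 1993. "Duality theory for MIMO robust disturbance rejection." *IEEE Trans. Autom. Control*, 38(5).

[8] Helton, J. W., and Vityaev, A. E., 1997. "Analytic functions optimizing competing constraints." *SIAM J. Math. Anal.*, 28(3).

[9] Megretski, A., 2013. "H-infinity optimal decentralized matching model is not always rational." arXiv:1305.5856.

[10] Bode, H. W., 1945. *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

[11] Gakhov, F. D., 1966. *Boundary Value Problems*. Pergamon.

[12] Khrapkov, A. A., 1971. "Certain cases of the elastic equilibrium of an infinite wedge with a nonsymmetric notch at the vertex, subjected to concentrated forces." *J. Appl. Math. Mech.*, 35.

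[13] Duren, P. L., 1970. *Theory of $H^p$ Spaces*. Academic Press.

[14] Hardy, G. H., Littlewood, J. E., and Pólya, G., 1934. *Inequalities*. Cambridge University Press.
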